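# Nondegeneracy and finite solution sets of complementarity problems over generic cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malik and Mohan proved that a linear complementarity problem over a closed convex cone has finitely many solutions for every right-hand side if and only if the transformation is nondegenerate and all solutions are locally-star-like. We show that the second condition follows from the first wherever the cone is locally defined by arbitrary linear inequalities and generic forms of degree at least four. Nondegeneracy alone therefore characterizes finiteness over cones defined in this way. It also does so for an open dense set of cones with a smooth, positively curved base. For a proper cone in $\mathbb R^n$, $n\ge3$, bounded by one generic form of degree $d\ge2$, it does so exactly when $d\ge4$ or $d=n=3$.

*Keywords:* Linear complementarity problem; Nondegenerate linear transformation; Finite solution set; Hyperbolicity cone

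## 1. Introduction

Let $K$ be a closed convex cone in $V=\mathbb R^n$, with dual cone $K^*$ for the standard inner product. For a linear transformation $L:V\to V$ and a vector $q\in V$, the problem LCP$(L,q)$ asks for an $x$ satisfying

$$x\in K,\qquad L(x)+q\in K^*,\qquad \langle x,L(x)+q\rangle=0.$$

We write SOL$(L,q)$ for its solution set, and say that $L$ has the *finiteness property* if this set is finite for every $q$.

Over $\mathbb R^n_+$, the finiteness property is equivalent to nondegeneracy, that is, to the nonvanishing of all principal minors [11]. Gowda and Song [6] found that nondegeneracy is insufficient over the semidefinite cone, and restored the equivalence by requiring all solutions to be locally-star-like. After work on the Lorentz and symmetric cones [16,9], Malik and Mohan [10, Theorem 1] proved this characterization for every closed convex cone.

The added condition concerns every solution for every $q$. In [10] it is removed when $K$ is polyhedral or $L$ is monotone. We know of no earlier result that removes it, for all $L$, over a class of nonpolyhedral cones. Finiteness is also known for generic data in semialgebraic problems [3,7,12,14], but those results exclude exceptional maps or right-hand sides. Such exceptional data are studied for distance functions in [15]. In our results only the cone is generic: every nondegenerate $L$ and every $q$ are covered.

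In this article we show that, for any closed convex cone, the star-like condition can be omitted at points where the cone is defined by linear inequalities and generic forms of degree at least four (Theorem 1). In particular, Murty's equivalence holds over the hyperbolicity cone of almost every hyperbolic form of degree at least four. We also prove it for an open dense set of cones with a smooth, positively curved base (Theorem 2). Finally, we show that the degree bound is sharp in every dimension $n\ge4$ (Theorem 3).

For a face $F$ of $K$, put $F^\triangle=K^*\cap F^\perp$, and let $L_{FF}$ be the restriction of $\operatorname{Proj}_{\operatorname{span}F}L$ to $\operatorname{span}F$. A cone is *proper* if it is pointed and has nonempty interior. A *form* is a homogeneous polynomial. The complexification of a subspace $W$ is $W_{\mathbb C}$, and the inner product is extended bilinearly. For standard facts on semialgebraic sets, see [1].

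**Definition 1** ([6,10]). (a) $L$ is *nondegenerate* if, for every face $F$ of $K$,

$$x\in\operatorname{span}F,\quad L(x)\in\operatorname{span}F^\triangle\quad\Rightarrow\quad x=0.$$

(b) A solution $x_0$ is *locally unique* if it is isolated in SOL$(L,q)$. It is *locally-star-like* if $[x_0,x]\subseteq\mathrm{SOL}(L,q)$ for all solutions $x$ near $x_0$.

Two solutions $x,x'$ are *cross complementary* if $\langle x,L(x')+q\rangle=\langle x',L(x)+q\rangle=0$. This holds exactly when $[x,x']\subseteq\mathrm{SOL}(L,q)$. The next proposition is implicit in [10].

**Proposition 1.** *$L$ is nondegenerate if and only if no LCP$(L,q)$ has two distinct cross complementary solutions. In that case SOL$(L,0)=\{0\}$, every solution set is compact, and every locally-star-like solution is locally unique.*

**Proof.** Suppose $0\ne z\in\operatorname{span}F$ and $L(z)\in\operatorname{span}F^\triangle$. Write $z=x-x'$ and $L(z)=y-y'$, with $x,x'\in F$ and $y,y'\in F^\triangle$. Then $x,x'$ are cross complementary solutions for $q=y-L(x)$.

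Conversely, let $x\neq x'$ be cross complementary, and put $y=L(x)+q$ and $y'=L(x')+q$. The face $F=K\cap(y+y')^\perp$ contains $x,x'$, and $y,y'\in F^\triangle$. Thus $x-x'$ violates nondegeneracy.

Now let $L$ be nondegenerate. No solution set contains a nontrivial segment, which gives the first and last assertions. Solution sets are closed, and normalizing an unbounded sequence of solutions would give a nonzero element of SOL$(L,0)$. □

## 2. Boundary equations and nondegenerate linear transformations

Along a curve of solutions, the normal vector $L(x)+q$ is an affine function of $x$. Along a nonsingular boundary of degree $d$, the normal direction is a function of degree $d-1$. In this section we compare these two descriptions. We use the classical degree count for the Gauss map. We also borrow from algebraic geometry the idea of constraining curves on a generic hypersurface by varying its coefficients; see Clemens [2].

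A *system* $(P,f)$ consists of a polyhedral cone $P\subseteq V$ and real forms $f_1,\dots,f_k$ of degrees $d_i\ge2$. We allow $P=V$ and $k=0$. Put

$$S(P,f)=\{x\in P: f_i(x)\ge0,\ i=1,\dots,k\}.$$

When $W$ is the span of a face of $P$, we write $g_i=\operatorname{Proj}_W\nabla f_i$.

**Definition 2.** (a) The system *describes $K$ at* $x\in K$ if $K$ and $S(P,f)$ coincide near $x$. It *describes $K$* if it does so at every nonzero $x\in K$.

(b) It is *nonsingular* if, for every such $W$ and every nonzero $u\in W_{\mathbb C}$, the vectors $g_i(u)$ with $f_i(u)=0$ are linearly independent.

(c) It is *generic* if $P$ is defined over a subfield $\Bbbk$ of $\mathbb R$ over which all the coefficients of $f_1,\dots,f_k$ are algebraically independent.

**Remark 1.** For any fixed $P$ and fixed degrees, almost every $f$ gives a generic system. If a system describes $K$, then $K\setminus\{0\}$ is open and closed in $S(P,f)\setminus\{0\}$, so $K$ is semialgebraic.

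**Example 1.** A form $f$ is hyperbolic with respect to $e$ if $f(e)>0$ and $t\mapsto f(x+te)$ has only real zeros for all $x\in V$. Its hyperbolicity cone, the closure of the component of $\{f>0\}$ containing $e$, is convex [4]. If $f$ is nonsingular, $(V,f)$ describes this cone. The hyperbolic forms of each degree contain a nonempty open set [13], so generic ones exist. An intersection of $P$ with hyperbolicity cones of jointly generic forms is likewise described by a generic system.

**Observation 1.** *Let $(P,f)$ be generic, let $W$ be the span of a face of $P$, and let $h_i$ be any complex forms of degrees $d_i$. There is a derivation $\delta$ of $\mathbb C$, acting coefficientwise on vectors and power series, such that*

$$u\in W_{\mathbb C}[[z]],\quad f_i(u)=0\quad\Rightarrow\quad h_i(u)+\langle g_i(u),\delta u\rangle=0.\tag{1}$$

*Moreover, $(P,f)$ is nonsingular.*

**Proof.** In characteristic zero, a derivation can be prescribed freely on a transcendence basis. Choose $\delta$ to vanish on $\Bbbk$ and to send each coefficient of $f_i$ to the corresponding coefficient of $h_i$. Its coefficientwise extension is a derivation of $\mathbb C[[z]]$. Since $W$ is defined over $\Bbbk$, we have $\delta u\in W_{\mathbb C}[[z]]$. Applying $\delta$ to $f_i(u)=0$ gives (1).

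Now let $0\ne u\in W_{\mathbb C}$ and suppose $\sum\lambda_ig_i(u)=0$, the sum being over those $i$ with $f_i(u)=0$. By (1), $\sum\lambda_ih_i(u)=0$ for every choice of the $h_i$. Hence all $\lambda_i$ vanish. □

Fix a nonsingular system $(P,f)$. A *complementary arc* is a pair of semialgebraic maps $x(t)\in K\setminus\{0\}$ and $y(t)\in K^*$ on an open interval, such that $x$ is injective, $\langle x(t),y(t)\rangle=0$, and the system describes $K$ at each $x(t)$.

We always shrink the interval so that $x$ and $y$ are analytic, the set $I=\{i:f_i(x(t))=0\}$ is constant, and $x(t)$ stays in the relative interior of one face of $P$. Let $W$ be the span of that face. Near $x(t)$, the manifold $\{x\in W:f_i(x)=0,\ i\in I\}$ lies in $K$, and $\langle\cdot,y(t)\rangle$ is minimal on it at $x(t)$. The Lagrange multiplier rule gives

$$v:=\operatorname{Proj}_Wy=\sum_{i\in I}\lambda_ig_i(x).\tag{2}$$

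By Cramer's rule, the $\lambda_i$ are rational functions of $x$ and $y$.

The coordinates of $x$ and $y$ generate a field of transcendence degree one over $\mathbb C$. We identify it with the field of meromorphic functions on a compact connected Riemann surface $X$. For a nonzero vector $a$ of such functions, let $\operatorname{ord}_pa$ be the least order of its coordinates at $p\in X$, and put

$$\deg a=-\sum_{p\in X}\operatorname{ord}_pa.$$

The orders of a nonzero scalar function sum to zero. Comparison with one nonzero coordinate therefore shows that $\deg a\ge0$, with equality exactly when $a$ is a scalar function times a constant vector. A nonzero image of $a$ under a constant linear map has degree at most $\deg a$.

If $v\not\equiv0$, choose a local coordinate $z$ centered at each $p$ and write

$$u_p=z^{-\operatorname{ord}_px}\,x,\qquad w_p=z^{-\operatorname{ord}_pv}\,v.$$

**Lemma 1.** *Suppose a complementary arc has $v\not\equiv0$, and let $d=\min_i d_i$. Then*

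$$\deg v\ge(d-1)\deg x.$$

*Moreover, $w_p=\sum_{i\in I}\mu_{ip}\,g_i(u_p)$, where the $\mu_{ip}$ are holomorphic at $p$ and do not all vanish there.*

**Proof.** We have $0\neq u_p(0)\in W_{\mathbb C}$ and $f_i(u_p)=0$ for $i\in I$. Thus the vectors $g_i(u_p(0))$, $i\in I$, are independent. The order of a meromorphic combination of the $g_i(u_p)$ is consequently the least order of its coefficients. Together with (2), this proves the second assertion and gives

$$\operatorname{ord}_pv=\min_{i\in I}\{\operatorname{ord}_p\lambda_i+(d_i-1)\operatorname{ord}_px\}.$$

Fix $i$ with $\lambda_i\not\equiv0$, bound the minimum by its $i$th term, and sum over $p$. □

**Corollary 1.** *Let a nonsingular system describe $K$ at $x\ne0$, and let $W$ be the span of the smallest face of $P$ containing $x$. If some $y\in K^*\cap x^\perp$ has $\operatorname{Proj}_Wy\ne0$, then the smallest face $F$ of $K$ containing $x$ has dimension one.*

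**Proof.** Otherwise choose $a\in\operatorname{span}F\setminus\mathbb Rx$. For small $t$ of either sign, $x+ta$ lies in $K$ and in $P$. It is therefore orthogonal to $y$, and has the same smallest face of $P$ as $x$. The arc $(x+ta,y)$ has $\deg v=0$ and $\deg(x+ta)>0$, contrary to Lemma 1. □

The next proposition is the main step of the paper.

**Proposition 2.** *Let $L$ be nondegenerate and $x_0\in\mathrm{SOL}(L,q)$. Suppose a nonsingular system with all $d_i\ge3$ describes $K$ at $x_0$.*

(i) *If $x_0$ is not locally unique, then $n\ge4$, and there are nonzero solutions $x$ arbitrarily near $x_0$ that lie in one-dimensional faces and satisfy $\langle x,q\rangle=\langle x,L(x)\rangle=0$.*

(ii) *If the system is generic and all $d_i\ge4$, then $x_0$ is locally unique.*

**Proof.** Suppose $x_0$ is not locally unique. Take an arbitrarily small open ball $B$ about $x_0$ in which $K$ and $S(P,f)$ coincide. By convexity, $x\in K\cap B$ is a solution exactly when

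$$\langle x'-x,L(x)+q\rangle\ge0\quad\text{for all }x'\in K\cap B.$$

Thus SOL$(L,q)\cap B$ is an infinite semialgebraic set. It yields a complementary arc with $y(t)=L(x(t))+q$. Let $U$ be the span of the points $x(t)$, and put $\rho=\dim U$.

By Proposition 1, the vectors $y(t)$ cannot all be orthogonal to $U$. Hence $v\not\equiv0$ and $\rho\ne1$. The function $s\mapsto\langle x(s),y(t)\rangle$ is minimal at $s=t$, so $y(t)$ is orthogonal to both $x(t)$ and $x'(t)$. If $\rho=2$, these two vectors span $U$ for a dense set of $t$, and again all $y(t)$ are orthogonal to $U$. Therefore $\rho\ge3$, and in particular $\deg x>0$.

Put $b=\operatorname{Proj}_Wq$. Since $\deg v>\deg x$ by Lemma 1, $v$ is not a linear image of $x$, so $b\ne0$. Let $\pi$ be the orthogonal projection onto $b^\perp$. Then $\pi v$ is a linear image of $x$, and it is nonzero because $\deg v>0$. The nonnegative integers

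$$\varepsilon_p=\operatorname{ord}_p(\pi v)-\operatorname{ord}_pv$$

therefore satisfy, with $d=\min_i d_i$,

$$\sum_p\varepsilon_p=\deg v-\deg(\pi v)\ge(d-2)\deg x.\tag{3}$$

The set $D=\{p:\varepsilon_p>0\}$ is finite and nonempty. For $p\in D$,

$$w_p\equiv\sigma_pb\pmod{z^{\varepsilon_p}},\tag{4}$$

where $\sigma_p=\langle w_p,b\rangle/\langle b,b\rangle$ is holomorphic and $\sigma_p(0)\ne0$.

(i) Euler's identity and differentiation of $f_i(u_p)=0$ give $\langle w_p,u_p\rangle=\langle w_p,du_p/dz\rangle=0$. By (4), both $\langle b,u_p\rangle$ and its derivative vanish to order at least $\varepsilon_p$. Thus $\langle b,u_p\rangle$ vanishes to order at least $\varepsilon_p+1$ for $p\in D$. If $\langle b,x\rangle\not\equiv0$, it follows that

$$\deg x=\sum_{p\in X}\operatorname{ord}_p\langle b,u_p\rangle>\sum_p\varepsilon_p\ge\deg x,$$

which is absurd. Hence $\langle q,x\rangle=\langle b,x\rangle\equiv0$, and complementarity gives $\langle x,L(x)\rangle\equiv0$. Since $U\subseteq b^\perp$, we have $n\ge4$. Corollary 1, applied at any $t$ with $v(t)\ne0$, completes (i).

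(ii) Continue with the same arc. Let $R_j$ be the complex vector space of functions $h(x)$, where $h$ ranges over forms of degree $j$. Then $\dim R_1=\rho$. Choose a basis $\ell_1,\dots,\ell_\rho$ of $R_1$ with strictly increasing orders at one point of $X$. The products

$$\ell_1^2,\ \ell_1\ell_2,\ \dots,\ \ell_1\ell_\rho,\ \ell_2\ell_\rho,\ \dots,\ \ell_\rho^2$$

have distinct orders there, so $\dim R_2\ge2\rho-1$. Define linear maps

$$T_j:R_j\to\mathcal A:=\prod_{p\in D}\mathbb C[[z]]/(z^{\varepsilon_p}),\qquad T_j(h(x))=(h(u_p))_{p\in D}.$$

They are well defined because $h(u_p)=z^{-j\operatorname{ord}_px}h(x)$. We claim that $\operatorname{rank}T_2\le\rho$.

Choose a linear form $\ell$ with $\ell(u_p(0))\ne0$ for all $p\in D$. By Lemma 1, for constants $(c_i)$ outside finitely many hyperplanes, the series

$$\tau_p=\sum_{i\in I}c_i\,\mu_{ip}\,\ell(u_p)^{d_i-2},\qquad p\in D,$$

are all units. Given a quadratic form $Q$, apply Observation 1 with $h_i=c_i\ell^{d_i-2}Q$ for $i\in I$. Applying $\delta$ to $\langle b,u_p\rangle=0$ gives $\langle b,\delta u_p\rangle=-\langle\delta b,u_p\rangle$. Hence, by (1) and (4),

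$$\tau_pQ(u_p)=-\langle w_p,\delta u_p\rangle\equiv\sigma_p\langle\delta b,u_p\rangle\pmod{z^{\varepsilon_p}}.$$

The constant vector $\delta b$ depends on $Q$ but not on $p$. Thus $\tau\,T_2(R_2)\subseteq\sigma\,T_1(R_1)$ in $\mathcal A$. As $\tau$ is a unit, the claim follows.

The kernel of $T_2$ now has dimension at least $\rho-1\ge2$. Let $a$ be a vector whose two coordinates are independent elements of this kernel. Then $\operatorname{ord}_pa\ge2\operatorname{ord}_px+\varepsilon_p$ for every $p\in X$. By (3),

$$0<\deg a\le2\deg x-\sum_p\varepsilon_p\le(4-d)\deg x.$$

This is impossible when $d\ge4$. □

## 3. Finiteness of the solution set over generic cones

Nondegeneracy excludes segments of solutions, but the examples in [6,10] show that it can permit curves of solutions. Proposition 2 identifies a part of the cone where this cannot happen.

**Definition 3.** Let $G(K)$ be the set of points of $K$ at which $K$ is described by some generic system with all $d_i\ge4$. The system may depend on the point.

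The following theorem strengthens Theorem 1 of [10]. The case $k=0$ of its second part is the equivalence of nondegeneracy and finiteness over polyhedral cones.

**Theorem 1.** *For any closed convex cone $K$ and any linear transformation $L$, the following are equivalent.*

(i) *$L$ has the finiteness property.*

(ii) *$L$ is nondegenerate and, for every $q$, each solution outside $G(K)$ is locally-star-like.*

*If $K$ is described by a generic system with all $d_i\ge4$, there is an integer $N$, depending only on $K$, such that they are also equivalent to each of the following.*

(iii) *$L$ is nondegenerate.*

(iv) *LCP$(L,q)$ has at most $N$ solutions for every $q$.*

**Proof.** A finite set contains no nontrivial segment, and its points are isolated. Thus (i) implies (ii) by Proposition 1. Under (ii), solutions in $G(K)$ are locally unique by Proposition 2(ii), and the other solutions are locally unique by Proposition 1. Compactness gives (i).

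Now let the system describe $K$. The set $\{(L,q,x):x\in\mathrm{SOL}(L,q)\}$ is semialgebraic. Hence the number of connected components of SOL$(L,q)$ has a bound $N$ independent of $(L,q)$. An infinite semialgebraic set has a nonzero point that is not isolated, which Proposition 2(ii) excludes when $L$ is nondegenerate. Thus (iii) implies (iv). The implications (iv) $\Rightarrow$ (i) and (ii) $\Rightarrow$ (iii) are immediate. □

For pointed cones, algebraic independence can be replaced by the nonvanishing of one polynomial. In particular, forms with rational coefficients are then allowed.

**Corollary 2.** *Fix $P$ and degrees $d_i\ge4$. There is a nonzero polynomial $\Delta$ in the coefficients of $f$ with the following property. If $\Delta(f)\ne0$ and $(P,f)$ describes a pointed closed convex cone, then nondegeneracy and the finiteness property are equivalent over that cone.*

**Proof.** If $(P,f)$ describes a pointed cone $K$ and $0\ne e\in K$, Remark 1 gives

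$$K=\{0\}\cup\{x:[e,x]\subseteq S(P,f)\setminus\{0\}\}.$$

Call $f$ exceptional if, for some $e$, the right-hand side is a closed convex cone described by $(P,f)$, over which some nondegenerate $L$ has a solution that is not locally unique. By Proposition 1, this is a first-order condition on $f$. The exceptional set is thus semialgebraic, by the Tarski–Seidenberg theorem. It has measure zero by Theorem 1, so it lies in the zero set of a nonzero polynomial. □

Without genericity, the nonvanishing of the principal minors is still sufficient, and cubic forms are allowed.

**Corollary 3.** *Let $K$ be described by a nonsingular system with all $d_i\ge3$. Then $L$ has the finiteness property if $\det L_{FF}\ne0$ for every nonzero face $F$. If $n\le3$, nondegeneracy of $L$ suffices.*

**Proof.** The determinant condition implies nondegeneracy, since $F^\triangle\perp F$. It also gives $\langle x,L(x)\rangle\ne0$ for nonzero $x$ in a one-dimensional face. In either case, Proposition 2(i) shows that all nonzero solutions are locally unique. The solution sets are semialgebraic, hence finite. □

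We next consider boundaries that need not be algebraic. For $n\ge3$, let $\mathcal H$ consist of the positive $C^\infty$ functions $h$ on the unit sphere of $\mathbb R^{n-1}$ whose positively homogeneous extension of degree one has Hessian positive definite on $z^\perp$ at every $z\ne0$. This set is open in the $C^\infty$ topology. Put

$$K_h=\{(t,z)\in\mathbb R\times\mathbb R^{n-1}:t\ge h(z)\}.$$

Up to linear isomorphism, these are all the proper cones with a smooth, positively curved base. The proof below follows Tougeron's method for showing that infinite multiplicity has infinite codimension [17].

**Theorem 2.** *For every $h$ in an open dense subset of $\mathcal H$, a linear transformation has the finiteness property over $K_h$ if and only if it is nondegenerate.*

**Proof.** Necessity follows from Proposition 1. Put $m=n-2$, and cover the sphere by finitely many closed caps, each inside an open hemisphere. After an orthogonal change of coordinates, the rays through such a hemisphere are parametrized by $z=(1,\zeta)$, $\zeta\in\mathbb R^m$. With $\phi(\zeta)=h(1,\zeta)$, the corresponding boundary ray of $K_h$ and its complementary face are generated by

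$$u=(\phi,1,\zeta),\qquad \nu=(1,\langle\zeta,\nabla\phi\rangle-\phi,-\nabla\phi).$$

Define $\Phi(\zeta,s,r)=r\nu-sL(u)$.

Suppose $L$ is nondegenerate and SOL$(L,q)$ is infinite. Then $L$ is invertible, $q\ne0$, and $\nu,L(u)$ are everywhere independent. Each solution other than $0$ and $-L^{-1}(q)$ has the form $su$ with $\Phi=q$, over one of the caps. By compactness, over some cap $\Phi^{-1}(q)$ has a nonisolated point $\omega=(\zeta_0,s_0,r_0)$, and $(s_0,r_0)\ne0$. It suffices to exclude such points over a fixed cap, for an open dense set of $h$.

*Step 1: a condition on jets.* Let $\mathcal J^k$ be the complex affine space of $k$-jets of functions of $\zeta$, including the base point $\zeta_0$. For $k\geq1$, let

$$\Omega_k\subseteq\mathcal J^k\times GL_n(\mathbb C)\times(\mathbb C^2\setminus\{0\})$$

be the Zariski open set of triples $(\text{jet},L,(s_0,r_0))$ for which $\nu$ and $L(u)$ are independent at $\zeta_0$.

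Let $R$ be the ring of formal power series at $\omega$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal generated by the coordinates of $\Phi-\Phi(\omega)$. The rank condition

$$\dim R/(\mathfrak a+\mathfrak m^k)\ge k$$

involves only the $k$-jet of $\phi$, and defines a Zariski closed set $B_k\subseteq\Omega_k$.

Outside $B_k$, the dimensions of $R/(\mathfrak a+\mathfrak m^j)$, $0\le j\le k$, cannot increase strictly. Hence $\mathfrak m^j\subseteq\mathfrak a+\mathfrak m^{j+1}$ for some $j<k$. By Nakayama's lemma, $\mathfrak m^j\subseteq\mathfrak a$ for every extension of the jet. Thus $B_l$ lies over $B_k$ whenever $l\ge k$. For real data outside $B_k$ and smooth $\phi$, the same inclusion gives

$$\|\xi\|^j\le C\left(\|\Phi(\omega+\xi)-\Phi(\omega)\|+\|\xi\|^{j+1}\right)$$

for small $\xi$. So $\omega$ is isolated in its fiber.

*Step 2: every point of $\Omega_k$ has a lift outside some $B_l$.* Fix such a point, and put $q=\Phi(\omega)\ne0$. Let $\Lambda\subseteq\mathcal J^1$ be the constructible set of $1$-jets for which $r\nu-sL(u)=q$ for some $r,s$. A $1$-jet is determined by $u$ and $\nu$.

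If $rs\ne0$, the jet is determined by $x=su$, which lies on the hypersurface $\langle x,L(x)+q\rangle=0$ of dimension $m+1$. If $r=0$ or $s=0$, one of $u,\nu$ is fixed, and the other has at most $m+1$ free coordinates. Hence $\dim\Lambda\le m+1$.

Represent the given jet by a polynomial $\phi$. Let $\mathcal P$ be the space of sums of forms of degrees $k+1$ and $k+2$ in $\zeta-\zeta_0$. For $\zeta\ne\zeta_0$, the map $\chi\mapsto(\chi(\zeta),\nabla\chi(\zeta))$ sends $\mathcal P$ onto $\mathbb C^{m+1}$. To see this, multiply affine functions by the $(k+1)$st power of a linear form that is nonzero at $\zeta-\zeta_0$. Consequently,

$$\{(\chi,\zeta):\zeta\ne\zeta_0,\ j^1(\phi+\chi)(\zeta)\in\Lambda\}$$

has dimension at most $\dim\mathcal P$, and its fiber over some $\chi$ is finite.

For $\phi+\chi$, the equation $\Phi=q$ near $\omega$ therefore forces $\zeta=\zeta_0$. Independence of $\nu$ and $L(u)$ then forces $(s,r)=(s_0,r_0)$. So $\omega$ is an isolated complex zero of the polynomial map $\Phi-q$, and $\dim R/\mathfrak a<\infty$. This lift lies outside $B_l$ for all large $l$.

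*Step 3: transversality.* The inverse image in $\Omega_l$ of an irreducible component of $B_k$ is irreducible. By Step 2, it is not contained in $B_l$ when $l$ is large. Together with Step 1, this shows that $\operatorname{codim}B_k\to\infty$.

Choose $k$ with $\operatorname{codim}B_k>n^2+2+m$. The Zariski closure $Z$ of the projection of $B_k$ to $\mathcal J^k$ has codimension greater than $m$. Its real points form a closed set that is a finite union of manifolds of codimension greater than $m$.

By Thom's transversality theorem [5], the smooth functions on an $m$-dimensional manifold whose $k$-jets avoid finitely many such manifolds are dense. Avoiding $Z$ over a compact cap is also an open condition. For these $h$, Step 1 excludes the point $\omega$. □

## 4. Cones of degree two and three

We now show that the hypotheses on the forms in Theorem 1 are needed. In this section $n\ge3$, and $K$ is a proper cone *bounded by* a nonsingular form $f$, meaning that the nonsingular system $(V,f)$ describes $K$.

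For $0\neq u\in\partial K$ we have $K^*\cap u^\perp=\mathbb R_+\nabla f(u)$. By Corollary 1, the faces of $K$ are $\{0\}$, $K$ and the boundary rays. Thus $L$ is nondegenerate exactly when

$$L\text{ is invertible and }L(u)\notin\mathbb R\nabla f(u)\text{ for all }u\in\partial K\setminus\{0\}.\tag{5}$$

For the Lorentz cone, $f(x)=\langle x,Jx\rangle$ with $J=\operatorname{diag}(1,-1,\dots,-1)$. Here the star-like condition can be replaced by a rank condition on the pencil $L-\lambda J$, which was used to study uniqueness in [18].

**Proposition 3.** *Over the Lorentz cone, $L$ has the finiteness property if and only if $L$ is nondegenerate and $\dim\ker(L-\lambda J)\le1$ for every $\lambda>0$.*

**Proof.** Suppose the kernel contains a plane $A$ for some $\lambda>0$, and take $e\in\operatorname{int}K$. Every line through $e$ meets $\partial K$, so $(e+A)\cap\partial K$ is infinite. All its points are solutions for $q=(\lambda J-L)e$. With Proposition 1, this proves necessity.

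Suppose the conditions hold but SOL$(L,q)$ is infinite. Then $q\ne0$. Every solution other than $0$ and $-L^{-1}(q)$ satisfies $f(x)=0$ and $(\lambda J-L)x=q$ for some $\lambda>0$. For fixed $\lambda$ there are at most two such points. Otherwise $f$ would vanish on the line containing them, and the direction of this line, up to sign, would violate (5).

Infinitely many $\lambda$ therefore occur, and the rational function $x(\lambda)=(\lambda J-L)^{-1}q$ satisfies $f(x(\lambda))\equiv0$. At a real pole $\lambda_0$, its leading coefficient $u$ would satisfy $f(u)=0$ and $L(u)=\lambda_0Ju$, again violating (5).

Hence $x(\lambda)$ is continuous and nonzero on $\mathbb R$. As $f(x(\lambda))=0$, its first coordinate has constant sign. But $\lambda x(\lambda)\to Jq$ as $\lambda\to\pm\infty$, and $Jq$ is a nonzero zero of $f$. The first coordinate of $x(\lambda)$ thus has opposite signs at the two ends, a contradiction. □

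In higher degree, Proposition 2(i) tells us to look for solutions in $q^\perp$.

**Lemma 2.** *Let $U$ be a three-dimensional subspace meeting $\operatorname{int}K$, and let $0\ne q\in U^\perp$. Let $M:U\to V$ be linear, with $\operatorname{Proj}_UM$ injective. Suppose that on $(U\cap\partial K)\setminus\{0\}$ the vector $M(u)+\gamma(u)q$ is a positive multiple of $\nabla f(u)$, where $\gamma$ is continuous and positively homogeneous of degree one. Then SOL$(L,q)$ is infinite for some nondegenerate $L$.*

**Proof.** Since $K$ has a compact base, there is a linear form $\ell$ with $\gamma-\ell>0$ on $(U\cap\partial K)\setminus\{0\}$. Put $L(u)=M(u)+\ell(u)q$ on $U$. This map is injective. Each of the infinitely many rays of $U\cap\partial K$ contains a point with $\gamma(u)-\ell(u)=1$, and that point solves LCP$(L,q)$ for every linear extension of $L$ to $V$.

The vector $q$ is orthogonal to an interior point of $K$, so it is not parallel to any boundary normal. Since $\gamma-\ell>0$, the second condition in (5) holds for $u\in U$.

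For a fixed $u\in\partial K\setminus U$, the condition $L(u)\in\mathbb R\nabla f(u)$ has codimension $n-1$ in the affine space of extensions. The boundary rays form a semialgebraic family of dimension $n-2$. Almost every extension therefore avoids all these conditions and is invertible. □

**Example 2.** Let $K\subseteq\mathbb R^4$ be given by $x_0\ge0$ and $f(x)=2x_0^4-x_1^4-x_2^4-x_3^4\ge0$. Take $q=(0,1,1,1)$ and $U=q^\perp$, which gives the classical circular section of the $4$-norm ball. On $U\cap\partial K$ we have $x_1^2+x_2^2+x_3^2=2x_0^2$ and $x_i^3=x_0^2x_i+x_1x_2x_3$ for $i=1,2,3$. Hence

$$\frac{\nabla f(x)}{4x_0^2}=(2x_0,-x_1,-x_2,-x_3)-\frac{x_1x_2x_3}{x_0^2}\,q.$$

Lemma 2 applies. So "generic" cannot be replaced by "nonsingular" in Theorem 1, although Corollary 3 holds for this cone.

For cubic cones we use Hopf's theorem [8] that, for $m\ge2$, there is no continuous injection of $\mathbb RP^m$ into $\mathbb R^{m+1}$. Applying it to a normalized quadratic map is also Hopf's idea.

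**Theorem 3.** *Let $K\subseteq\mathbb R^n$, $n\ge3$, be a proper cone bounded by a generic form $f$ of degree $d\ge2$. Every nondegenerate transformation has the finiteness property over $K$ if and only if $d\ge4$ or $d=n=3$. For $d\le3$, this holds for every nonsingular $f$.*

**Proof.** Sufficiency follows from Theorem 1 and Corollary 3.

For necessity, choose $e\in\operatorname{int}K$ with $f(e)>0$. For $0\ne z\in e^\perp$, the line $z+\mathbb Re$ meets $\partial K$ and $-\partial K$ at distinct points.

If $d=2$, it follows that $f$ has signature $(1,n-1)$, so $B^{-1}K$ is the Lorentz cone for some invertible $B$. Replacing $(K,L)$ by $(B^{-1}K,B^{\mathrm T}LB)$ preserves both properties in question. Over the Lorentz cone, $L=-I$ satisfies (5) but fails the rank condition of Proposition 3 at $\lambda=1$.

Now let $d=3$ and $n\ge4$. The quadratic form $\psi(u)=\langle\nabla f(u),e\rangle$ is positive at the nonzero points of $\pm\partial K$. Thus the cubic $t\mapsto f(z+te)$ has two zeros with positive derivative. Its third zero $\theta(z)$ lies between them and has negative derivative. In particular, $\psi$ vanishes at no nonzero real zero of $f$.

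The map $a(z)=z+\theta(z)e$ is continuous, and $a(cz)=ca(z)$ for all real $c\ne0$. Therefore

$$z\longmapsto\frac{\nabla f(a(z))}{\psi(a(z))}$$

induces a continuous map from $\mathbb RP^{n-2}$ into the hyperplane $\{y:\langle y,e\rangle=1\}$. By Hopf's theorem it is not injective. Hence there are independent zeros $a_1,a_2$ of $f$ and a vector $\eta$ with

$$\nabla f(a_j)=\psi(a_j)\eta,\qquad\psi(a_j)<0,\qquad\langle\eta,e\rangle=1.$$

Euler's identity gives $\langle\eta,a_j\rangle=0$, so $\langle\nabla f(a_i),a_j\rangle=0$ for all $i,j$. Since $f$ is cubic, it vanishes on the plane $A=\operatorname{span}\{a_1,a_2\}$.

The quadratic map $\nabla f-\psi\eta$ vanishes at $a_1$ and $a_2$. So there is a vector $q$ such that

$$\nabla f(a)=\psi(a)\eta+\alpha_1\alpha_2\,q\qquad\text{for }a=\alpha_1a_1+\alpha_2a_2.$$

This identity shows that $q$ is orthogonal to $U=A\oplus\mathbb Re$. Also $q\ne0$, since otherwise a nonzero zero of $\psi$ in $A_{\mathbb C}$ would be a singular point of $f$.

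Write $u\in U$ as $\alpha_1a_1+\alpha_2a_2+te$, so that $t=\langle\eta,u\rangle$. Then $f(u)=tQ(u)$ for a quadratic form $Q$ on $U$, with $Q=\psi$ on $A$ and $Q(e)>0$. As $\psi$ has no zero on the connected set $A\setminus\{0\}$, it is negative there. Hence $Q$ has signature $(1,2)$.

The quadratic map $\nabla f(u)-Q(u)\eta-\alpha_1\alpha_2q$ vanishes when $t=0$. Thus

$$\nabla f(u)=Q(u)\eta+\alpha_1\alpha_2\,q+tM(u)$$

for a linear map $M:U\to V$. Projecting onto $U$ and comparing with the gradient of $tQ$ gives $\operatorname{Proj}_UM=\nabla Q$, which is injective.

Finally, $A\setminus\{0\}$ misses $\partial K$ because $\psi<0$ there. It is connected and is not contained in the pointed cone $K$, so it misses $K$. Therefore $t>0$ on $(U\cap K)\setminus\{0\}$. At the nonzero points of $U\cap\partial K$ we obtain $Q(u)=0$ and

$$\frac{\nabla f(u)}{t}=M(u)+\frac{\alpha_1\alpha_2}{t}\,q.$$

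Lemma 2 now gives a nondegenerate $L$ with SOL$(L,q)$ infinite. □

## An open problem

Consider the proper cones $\{x\in\mathbb R^n:\sum x_iA_i\succeq0\}$ defined by generic real symmetric matrices $A_i$. For $n\ge4$, the determinant of this pencil has complex singular points, so it does not give a nonsingular system. We leave open whether nondegeneracy characterizes finiteness over these cones when the order of the matrices is large compared with $n$.
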